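# Optimal Structure Learning in Factored-state MDPs with Limited Parent Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning along one trajectory, without resets, in a factored-state MDP with $n$ binary factors, $A$ actions, known rewards, and at most $k$ unknown parents per factor. Let $D$ be a given bound on the number of factors that have the same $k$ parents under any one action; a bound on the out-degree suffices. For fixed $k$, we give an algorithm that uses a planner and is $\epsilon$-optimal on all but $\tilde O\big(ADn^k/(\epsilon^2(1-\gamma)^3)\big)$ steps. We prove a matching lower bound when $2\le D\le\sqrt n$, $A\ge 9$, $\epsilon(1-\gamma)$ is below a constant, and $1/(1-\gamma)$ is at least of order $D\log n$. This determines, up to logarithms, the cost of structure learning in bounded-degree networks. For unrestricted sharing, and for decision trees of depth $k$, the upper bound holds with $D=n$, and a gap of $\sqrt n$ remains.

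## Introduction

A dynamic Bayesian network (DBN) can describe an environment with exponentially many states by a few small tables. When its graph is supplied, a polynomial amount of experience suffices for near-optimal behavior (Kearns & Koller 1999; Guestrin, Patrascu, & Schuurmans 2002). We ask how much experience is needed when the agent must discover the graph.

Strehl, Diuk, & Littman (2007) gave the first polynomial bound. Their algorithm, SLF-Rmax, runs one learner per factor and action, and each learner compares all pairs of candidate parent sets. Diuk, Li, & Leffler (2009) obtained Met-Rmax by substituting a better learner for a single factor. The table compares the resulting bounds on the number of non-$\epsilon$-optimal steps, for fixed $k$ and without logarithms.

| Result | Networks | Steps |
|---|---|---|
| SLF-Rmax | in-degree $k$ | $An^{2k+3}/(\epsilon^3(1-\gamma)^6)$ |
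| Met-Rmax | in-degree $k$ | $An^{k+3}/(\epsilon^3(1-\gamma)^6)$ |
| Corollary 1 | in-degree $k$ | $An^{k+1}/(\epsilon^2(1-\gamma)^3)$ |
| Corollary 1 | in-degree $k$, sharing $D$ | $ADn^{k}/(\epsilon^2(1-\gamma)^3)$ |
| Theorem 3 (lower bound, under its conditions) | in-degree $k$, sharing $D\le\sqrt n$ | $ADn^{k}/(\epsilon^2(1-\gamma)^3)$ |

Later work removed the need to know $k$ in ergodic problems (Chakraborty & Stone 2011) and treated irrelevant features (Guo & Brunskill 2017). Rosenberg & Mansour (2021) carried the comparison of pairs over to regret minimization. They asked whether the dependence on the number $\binom nk$ of candidate parent sets is necessary.

We make two contributions. The first is an algorithm whose cost for all $n$ parent sets is only about $D$ times the number of candidates for one. We keep the idea of Strehl, Diuk, & Littman that the error of an estimated parent set is controlled by the pair it forms with the true set. There are about $n^{2k}$ possible pairs. However, the $n$ pairs that separate two whole networks form a graph of degree $O(D)$ on the candidates. We prove that the total uncertainty along any sequence of such graphs is $\tilde O(Dn^k)$, even if the graph changes at every step. The inequality behind this, Lemma 2, is new as far as we know.

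The second contribution is a lower bound that matches in $A$, $D$, $n$, $\epsilon$ and $\gamma$ simultaneously, in the range stated in the abstract. It shows that the factor $n^k$ is necessary for exploration. It also shows that the dependence on $D$ is real: many children can each respond undetectably to the same parents while their joint response matters.

Several of our tools are standard. We use the determinant potential and infrequent updates from linear bandits (Abbasi-Yadkori, Pál, & Szepesvári 2011), Hellinger bounds for maximum likelihood (Wong & Shen 1995), the information bound for mixtures (Yang & Barron 1999), and the second-moment method for sparse detection (Baraud 2002). Variance arguments give the exponent of $1-\gamma$ in tabular problems (Lattimore & Hutter 2012), and Wang et al. (2025) combine them with Hellinger error.

Our results concern experience. The learning computations take time polynomial in $n^k$, but, like its predecessors, the algorithm calls an MDP planner.

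After giving definitions, we pose and solve an online problem in which all factors are predicted together. We then reduce reinforcement learning to that problem, and finish with the lower bound.

## Background

An MDP has a finite state set, $A$ actions, a transition function $T$, a reward function $R$ with values in $[0,1]$, and a discount factor $\gamma<1$. We write $\kappa=1-\gamma$. The function $R$ is known and otherwise arbitrary. The optimal discounted value is $V^*$.

Let $\mathcal F_t$ be the history of states and actions up to the state $s_t$. The value of the learning algorithm at time $t$ is
$$V^{\mathcal A_t}(s_t)=E\Big[\sum_{j\ge0}\gamma^jR(s_{t+j},a_{t+j})\,\Big|\,\mathcal F_t\Big].$$

**Definition 1** (after Kakade 2003). *Step $t$ is an* **$\epsilon$-mistake** *if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$.*

For two distributions, let $h^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. This quantity is subadditive over product distributions. We also use Ville's inequality: a nonnegative supermartingale with initial mean $\mu$ ever reaches $c$ with probability at most $\mu/c$.

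### Factored-state MDPs

States lie in $\{0,1\}^n$. Given a state and an action, the factors of the next state are independent:
$$T(s'|s,a)=\prod_iP_i(s'(i)|s,a).$$

Throughout, $1\le k<n$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$.

### Different Models

**Definition 2.** *A* **structure** *is a list $(S_1,\dots,S_n)$ of subsets of $\{1,\dots,n\}$, each of size at most $k$, in which no set of size exactly $k$ occurs more than $D$ times. An MDP has* **in-degree $k$ and sharing $D$** *if, for each action $a$, there is a structure such that $P_i(\cdot|s,a)$ depends only on the factors of $s$ in $S_i$.*

The learner is told $k$ and $D$. If every factor has at most $D$ children under each action, the condition holds. It is much weaker than that, because it limits only exact repetitions of a full-size parent set. For example, when $k\ge2$, one factor may be a parent of all the others even with $D=1$. Taking $D=n$ imposes no restriction.

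We also consider the model in which each $P_i(\cdot|\cdot,a)$ is computed by a decision tree of depth at most $k$ whose nodes test single factors.

## Joint Structure-Learning Problem

**Definition 3.** *On step $t$, an input $x_t\in\{0,1\}^n$ is chosen in any way that depends on the past. An output $y_t\in\{0,1\}^n$ is then drawn from $P(\cdot|x_t)=\prod_if_i(\cdot|x_t)$, where the $f_i$ are unknown. Before each step, the learner holds a model $\hat P_t(\cdot|x)$ and a* **width** *$w_t(x)\in[0,1]$ for every $x$.*

**Definition 4.** *A deterministic learner with inputs $\tau,\delta\in(0,1)$ is* **reliable with cost $\Gamma(\tau,\delta)$** *if the following hold.*

1. *With probability at least $1-\delta$, we have $h^2(P(\cdot|x),\hat P_t(\cdot|x))\le w_t(x)$ for all $t$ and $x$ with $w_t(x)<1$.*
2. *On every run, the widths $w_t(x_t)$ that are at least $\tau$ sum to at most $\Gamma$.*
3. *On every run, the pair $(\hat P_t,w_t)$ changes at most $\Gamma$ times.*

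A width is a graded refusal to predict. A reliable learner that refuses whenever $w_t(x_t)\ge\tau$ does so at most $\Gamma/\tau$ times, so it is also a KWIK learner in the sense of Li, Littman, & Walsh (2008).

### Joint Structure-Learning Algorithm

Suppose that the parent sets $(S_1^*,\dots,S_n^*)$ of the $f_i$ form a structure.

Let $\mathcal L$ be the family of sets of size less than $k$. Put $N_0=|\mathcal L|\le kn^{k-1}$ and $N=\binom nk$. Define the feature vector $\phi(x)$ by
$$\phi_S(x)=\prod_{j\in S}(1-2x(j)),\qquad |S|\le k.$$
A function of the factors in $S$ is a linear combination of the features indexed by $\mathcal L\cup\{S\}$.

For a positive definite matrix $G$, the **leverage** of $x$ for the pair $S,S'$ is
$$\ell_G(x;S,S')=\max\Big\{\frac{(u\cdot\phi(x))^2}{u^\top Gu}\;:\;u\ne0\text{ supported on }\mathcal L\cup\{S,S'\}\Big\}.$$

The parameters depend on an integer $B\ge2$:
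$$K=N(B^2+1)^{2^{k+1}},\qquad b=2+\ln\frac{2nK}{\delta},\qquad \beta=3b+2,$$
$$\Gamma=2400\,\beta\,(nN_0+DN)\ln^2(3NB).$$
We take the least $B$ for which $\tau B>\Gamma$. Since $\Gamma$ is polylogarithmic in $B$, we have $\ln B=O(\ln(2n/(\tau\delta)))$.

The algorithm stores $(x_t,y_t)$ exactly when $w_t(x_t)\ge\tau$. It **refits** at the start, and again whenever the widths of the samples stored since the last refit sum to at least 1. A refit has three steps.

- *Find consistent sets.* For each factor $i$ and each $S$ with $|S|\le k$, fit a table on $S$ to the stored data by maximum likelihood. Call $S$ consistent for $i$ if its log-likelihood is within $b$ of the best for that factor.
- *Choose one structure.* Find a structure $(\hat S_i)$ with each $\hat S_i$ consistent for $i$. If there is none, take every $\hat S_i$ empty. Let $\hat P$ be the product of the fitted tables.
- *Set the widths.* With $G=I+\sum_{\text{stored}}\phi(x_t)\phi(x_t)^\top$, put
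$$w(x)=\min\Big\{1,\ \beta\max_{\text{structures }(S_i)}\sum_{i=1}^n\ell_G(x;S_i,\hat S_i)\Big\}.\tag{1}$$

Both the choice of structure and the maximum in (1) are bipartite assignment problems with capacities. They can be solved in time polynomial in $n^k$. Ties are broken by a fixed rule.

**Theorem 1.** *For in-degree $k$ and sharing $D$, this algorithm is reliable with cost*
$$\Gamma(\tau,\delta)=O\Big(Dn^k\ln^3\frac{2n}{\tau\delta}\Big).$$

The proof uses three lemmas. The first controls the error on the stored data.

**Lemma 1.** *With probability at least $1-\delta$, the following holds for every $i$ at every refit that uses at most $B$ samples. The set $S_i^*$ is consistent, and the table $g$ fitted to any consistent set satisfies*
$$\sum_{\text{stored}}h^2(f_i(\cdot|x_t),g(\cdot|x_t))\le3b.$$

**Proof.** Fix $i$, write $f=f_i$, and let $\Lambda$ denote log-likelihood on the stored data. For any table $g$ on at most $k$ factors, define
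$$q(y|x)=(\lfloor B^2g(y|x)\rfloor+1)/B^2,\qquad y\in\{0,1\}.$$
At most $K$ functions $q$ arise in this way, and $g\le q\le g+B^{-2}$.

Put $\rho_t=\sum_y\sqrt{q(y|x_t)f(y|x_t)}$. The decision to store a sample precedes its output. Hence both products
$$\prod_{\text{stored}}\frac{q(y_t(i)|x_t)}{(1+2B^{-2})f(y_t(i)|x_t)},\qquad \prod_{\text{stored}}\frac1{\rho_t}\sqrt{\frac{q(y_t(i)|x_t)}{f(y_t(i)|x_t)}}$$
are nonnegative supermartingales. With probability at least $1-\delta$, both stay below $2nK/\delta$ for all $i$ and $q$.

The first product gives $\Lambda(g)\le\Lambda(q)\le\Lambda(f)+b$ for every $g$. Thus $S_i^*$ is consistent.

If $g$ is fitted to a consistent set, then $\Lambda(q)\ge\Lambda(f)-b$. The second product then gives $-\sum_t\ln\rho_t\le 3b/2-2$. Since $\sqrt q\le\sqrt g+1/B$,
$$-\ln\rho_t\ \ge\ 1-\rho_t\ \ge\ \tfrac12h^2(f(\cdot|x_t),g(\cdot|x_t))-2/B.$$
Summing over at most $B$ samples proves the claim. □

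The next lemma is the central step. It charges the leverage of every pair to the pair's two members, in such a way that each member pays only a polylogarithmic total, however often its partner changes.

**Lemma 2.** *Let $v_1,\dots,v_r\in\mathbb R^N$ and $C_t=I+\sum_{s<t}v_sv_s^\top$. Suppose the diagonal entries of $C_{r+1}$ are at most $B^2$, for an integer $B\ge2$. Define*
$$\sigma_t(j,j')=\min\Big\{1,\ \max_{u\neq0\text{ supported on }\{j,j'\}}\frac{(u\cdot v_t)^2}{u^\top C_tu}\Big\}.$$
*There are numbers $\lambda_{t,j}\ge\sigma_t(j,j)$ such that, for all $t,j,j'$,*
$$\sigma_t(j,j')\le\lambda_{t,j}+\lambda_{t,j'}\qquad\text{and}\qquad\sum_{t=1}^r\lambda_{t,j}\le300\ln^2(3NB).$$

**Proof.** The statement is deterministic. We prove it by means of an auxiliary prediction problem in which the $v_t$ are fixed.

For $\theta\in\mathbb R^N$, let $\mathbb P_\theta$ be the law of independent variables $z_t\sim\mathcal N(\theta\cdot v_t,1)$. Let $\bar{\mathbb P}$ be the uniform mixture of these laws over the vectors $\zeta e_j$, where $\zeta\in[-1,1]$ is a multiple of $1/B$ and $e_j$ is a coordinate vector. There are at most $3NB$ such vectors. Define
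$$d_t(\theta)=E_\theta\,\mathrm{KL}\big(\mathcal N(\theta\cdot v_t,1)\,\big\|\,\bar{\mathbb P}(z_t\in\cdot\mid z_1,\dots,z_{t-1})\big).$$

*Each one-coordinate vector has small total loss.* Let $\theta=\zeta e_j$ with $|\zeta|\le1$. Rounding $\zeta$ gives a component $\theta_0$ of the mixture with $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta_0})\le1/2$. Also $\bar{\mathbb P}\ge\mathbb P_{\theta_0}/(3NB)$. By the chain rule,
$$\sum_td_t(\zeta e_j)=\mathrm{KL}(\mathbb P_\theta\|\bar{\mathbb P})\le\ln(3NB)+\tfrac12.\tag{2}$$

*Two vectors that are hard to distinguish cannot both be predicted well.* Write $\|u\|_t^2=u^\top C_tu$. Suppose $\|\theta-\theta'\|_t\le1$ and $g=|(\theta-\theta')\cdot v_t|\le1$.

The two laws of $z_1,\dots,z_{t-1}$ have KL divergence at most $1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$.

The two laws of $z_t$ are at total variation distance at least $g/3$. By Pinsker's inequality and the triangle inequality, their KL divergences to any single prediction sum to at least $g^2/9$. Integrating against the minimum of the two densities gives
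$$d_t(\theta)+d_t(\theta')\ge g^2/18.\tag{3}$$

*The charges.* Put
$$\lambda_{t,j}=5\,\sigma_t(j,j)+104\int_{1/(2B)\le|\zeta|\le1}d_t(\zeta e_j)\,\frac{d\zeta}{|\zeta|}.$$
Since $\min\{1,x\}\le2\ln(1+x)$, we have $\sum_t\sigma_t(j,j)\le2\ln (C_{r+1})_{jj}\le4\ln B$. Together with (2), this gives
$$\sum_t\lambda_{t,j}\le20\ln B+208\ln(2B)\big(\ln(3NB)+\tfrac12\big)\le300\ln^2(3NB).$$

It remains to cover a pair $j\ne j'$. Write $\sigma=\sigma_t(j,j')$. Choose $u=\alpha e_j-\alpha'e_{j'}$ with $\|u\|_t\le1$ and $(u\cdot v_t)^2=\sigma$. Since $C_t\succeq I$, both $|\alpha|$ and $|\alpha'|$ are at most 1.

Suppose first that one coefficient is small, say $|\alpha|<1/B$. Then $\|\alpha e_j\|_t\le1$, and so $\|\alpha'e_{j'}\|_t\le2$. If $\sigma_t(j,j)$ or $\sigma_t(j',j')$ equals 1, the claim is immediate. Otherwise
$$\sigma\le\Big(\sqrt{\sigma_t(j,j)}+2\sqrt{\sigma_t(j',j')}\Big)^2\le5\sigma_t(j,j)+5\sigma_t(j',j').$$

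Now suppose that both coefficients are at least $1/B$ in absolute value. For each $c\in[1/2,1]$, inequality (3) gives
$$d_t(c\alpha e_j)+d_t(c\alpha'e_{j'})\ge\sigma/72.$$
Integrate with respect to $dc/c$. Both $|c\alpha|$ and $|c\alpha'|$ stay in $[1/(2B),1]$, and $72/\ln2<104$. Hence $\sigma\le\lambda_{t,j}+\lambda_{t,j'}$. □

To apply Lemma 2, we eliminate the features in $\mathcal L$. This leaves one coordinate for each candidate parent set of size $k$.

**Lemma 3.** *Let $x_1,\dots,x_r$ be any inputs, with $r\le B$, and let $G_t=I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top$. For each $t$, let $(S_{t,i})_i$ and $(S'_{t,i})_i$ be any two structures. Then*
$$\sum_{t=1}^r\sum_{i=1}^n\min\{1,\ell_{G_t}(x_t;S_{t,i},S'_{t,i})\}\le1200\,(nN_0+DN)\ln^2(3NB).$$

**Proof.** Split $\phi(x_t)=(\phi^0,\phi^1)$ into the coordinates in $\mathcal L$ and the remaining $N$ coordinates. Split $G_t$ into corresponding blocks $G^{00},G^{01},G^{10},G^{11}$. Put
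$$M=(G^{00})^{-1}G^{01},\qquad C_t=G^{11}-G^{10}M,$$
$$\ell^0_t=(\phi^0)^\top(G^{00})^{-1}\phi^0,\qquad \psi_t=\phi^1-M^\top\phi^0.$$

For $u=(u^0,u^1)$, substitute $p=u^0+Mu^1$. Then
$$u^\top G_tu=p^\top G^{00}p+(u^1)^\top C_tu^1,\qquad u\cdot\phi(x_t)=p\cdot\phi^0+u^1\cdot\psi_t.\tag{4}$$
Minimizing $u^\top G_tu+(u\cdot\phi(x_t))^2$ over $p$ gives
$$C_{t+1}=C_t+v_tv_t^\top,\qquad v_t=\psi_t/\sqrt{1+\ell^0_t}.$$
Moreover, $C_1=I$, and the diagonal entries of $C_{r+1}$ are at most $1+r\le B^2$. So Lemma 2 supplies charges $\lambda_{t,S}$ for the sets of size $k$. Set $\lambda_{t,S}=0$ for $S\in\mathcal L$.

By (4), the leverage $\ell_{G_t}(x_t;S,S')$ equals $\ell_t^0$ plus $(1+\ell_t^0)$ times the maximum of $(u^1\cdot v_t)^2/((u^1)^\top C_tu^1)$. That maximum is over $u^1$ supported on those of $S,S'$ that have size $k$, and is zero if neither does. Considering $\ell^0_t\ge1$ and $\ell^0_t<1$ separately, we obtain
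$$\min\{1,\ell_{G_t}(x_t;S,S')\}\le\min\{1,\ell_t^0\}+2\lambda_{t,S}+2\lambda_{t,S'}.$$

A set of size $k$ occurs at most $2D$ times in two structures. The double sum in the lemma is therefore at most
$$n\sum_t\min\{1,\ell^0_t\}+4D\sum_S\sum_t\lambda_{t,S}.$$
Step $t$ multiplies $\det G^{00}$ by $1+\ell^0_t$. Hadamard's inequality then gives $\sum_t\min\{1,\ell_t^0\}\le2N_0\ln(1+B)$. Lemma 2 bounds the second term by $1200DN\ln^2(3NB)$. □

**Proof of Theorem 1.** Number the stored samples consecutively, and consider sample $t\le B$. Let $G$ and $(\hat S_i)$ come from the latest refit before it.

The earlier samples $x_s$ stored since that refit have total width below 1. By (1), each has width at least $\ell_G(x_s;S,\hat S_i)$ for every $S$ and $i$. Consequently $u^\top G_tu\le2u^\top Gu$ for every $u$ supported on $\mathcal L\cup\{S,\hat S_i\}$. It follows that
$$w(x_t)\le2\beta\sum_i\min\{1,\ell_{G_t}(x_t;S_i,\hat S_i)\},$$
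where $(S_i)$ attains the maximum in (1).

By Lemma 3, the widths of these samples sum to at most $\Gamma$. Each is at least $\tau$, and $\tau B>\Gamma$, so fewer than $B$ samples are ever stored. This proves Condition 2. Every refit after the first uses up total width at least 1, which proves Condition 3.

For Condition 1, assume the event of Lemma 1. The true structure is consistent, so the algorithm finds a consistent structure. Let $g_i$ be its fitted tables.

For $y\in\{0,1\}$, write
$$\sqrt{f_i(y|x)}-\sqrt{g_i(y|x)}=u_y\cdot\phi(x).$$
The vector $u_y$ is supported on $\mathcal L\cup\{S_i^*,\hat S_i\}$. By Parseval's identity it has Euclidean norm at most 1. Therefore $\sum_yu_y^\top Gu_y\le2+3b=\beta$, and
$$h^2(f_i(\cdot|x),g_i(\cdot|x))\le\beta\,\ell_G(x;S_i^*,\hat S_i)\quad\text{for all }x.$$
Summing over $i$ and using subadditivity gives Condition 1. □

## The Match-Rmax Algorithm

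Rmax assigns the largest possible value to any state-action pair that it does not yet know (Brafman & Tennenholtz 2002). **Match-Rmax** uses a graded form of this rule, with a bonus proportional to the width.

In the algorithm and in all remaining proofs, values are multiplied by $\kappa$, so that they lie in $[0,1]$. Theorem statements keep the original units. Let $\eta=\kappa\epsilon/5$. The planner solves
$$Q(s,a)=\min\Big\{1,\ \kappa R(s,a)+\gamma\sum_{s'}\hat T(s'|s,a)V(s')+\frac{2w(s,a)}{\eta}\Big\},\qquad V(s)=\max_aQ(s,a).\tag{5}$$
The right side is a contraction, so the solution is unique.

**Algorithm 1: Match-Rmax**

1. For each action $a$, start one reliable learner with inputs $\tau=\eta^2\kappa/4$ and $\delta_0=\eta\delta/(2A)$. It supplies $\hat T(\cdot|\cdot,a)$ and $w(\cdot,a)$.
2. Solve (5).
3. For $t=1,2,\dots$:
   - Take an action $a_t$ that maximizes $Q(s_t,\cdot)$.
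   - Give $(s_t,s_{t+1})$ to the learner for $a_t$.
   - If that learner changes its model or widths, solve (5) again.

### Theoretical Analysis

**Theorem 2.** *Let $0<\epsilon<1/(1-\gamma)$ and $0<\delta<1$. Suppose the learners used by Match-Rmax are reliable for the environment, with cost $\Gamma=\Gamma(\tau,\delta_0)\ge1$. With probability at least $1-\delta$, the number of $\epsilon$-mistakes is*
$$O\Big(\frac{A\,\Gamma}{\epsilon^2(1-\gamma)^3}\ln\frac2\delta\Big).$$

**Proof.** Let $\nu$ be the first time at which some learner violates the inequality in Condition 1. This is a stopping time, and $\Pr(\nu<\infty)\le\eta\delta/2$.

*One-step error.* Fix a time before $\nu$ and a pair $(s,a)$. Let $\mu$ and $\sigma^2$ be the mean and variance of $V(s')$ under $T(\cdot|s,a)$. Put $y=\kappa R(s,a)+\gamma\mu$ and $w=w(s,a)$.

Multiply the identity
$$T-\hat T=2\sqrt T\big(\sqrt T-\sqrt{\hat T}\big)-\big(\sqrt T-\sqrt{\hat T}\big)^2$$
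by $V(s')-\mu$ and sum over $s'$. If $w<1$, the Cauchy–Schwarz inequality shows that the means of $V$ under $T$ and $\hat T$ differ by at most
$$2\sigma\sqrt w+w\le\eta\sigma^2+2w/\eta.$$
Thus
$$y-\gamma\eta\sigma^2\ \le\ Q(s,a)\ \le\ y+\gamma\eta\sigma^2+4w/\eta.\tag{6}$$
If $w=1$, then $Q(s,a)=1$, and (6) still holds.

*Removing the variance.* Define
$$g_+(v)=v+\eta(1-v^2),\qquad g_-(v)=v-\eta(2v-v^2).$$
On $[0,1]$, both functions are nondecreasing and 1-Lipschitz, and both take values in $[0,1]$. They satisfy $v-\eta\le g_-(v)\le v\le g_+(v)\le v+\eta$.

Concavity of $g_+$ and the left side of (6) give
$$\kappa R+\gamma E\,g_+(V(s'))=\kappa R+\gamma g_+(\mu)-\gamma\eta\sigma^2\le g_+(y)-\gamma\eta\sigma^2\le g_+(Q(s,a)).$$
So $g_+\circ V$ dominates its own Bellman backup in the true MDP. Hence $V^*\le g_+\circ V\le V+\eta$.

Convexity of $g_-$ and the right side of (6) similarly give
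$$\kappa R+\gamma E\,g_-(V(s'))\ge g_-(y)+\gamma\eta\sigma^2\ge g_-(Q(s,a))-4w/\eta.\tag{7}$$

*Following the trajectory.* Let $w_t$ be the width of $(s_t,a_t)$ at time $t$. Let $J_t$ indicate that a learner changes after step $t$. Define
$$Z_t=\frac{4w_t}{\eta}\mathbf 1[w_t\ge\tau]+J_t,\qquad Y_t=E\Big[\sum_{j\ge0}\gamma^jZ_{t+j}\,\Big|\,\mathcal F_t\Big].$$
By Conditions 2 and 3, $\sum_tZ_t\le5A\Gamma/\eta$ on every run.

For $t<\nu$, iterate (7) along the greedy actions until time $\nu$. A change of $V$ costs at most 1, as does reaching $\nu$. Widths below $\tau$ contribute at most $4\tau/(\eta\kappa)=\eta$ in total. Since $V^*\le g_-\circ V+2\eta$, we obtain
$$V^*(s_t)-V^{\mathcal A_t}(s_t)\le3\eta+Y_t+\Pr(\nu<\infty\mid\mathcal F_t).$$

The last term is a martingale with mean at most $\eta\delta/2$. With probability at least $1-\delta/2$, it stays below $\eta$ forever, which also implies $\nu=\infty$. On this event, every mistake has $Y_t>\eta$.

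*Counting.* From any stopping time onward, the conditional expectation of $\sum_tY_t$ is at most $5A\Gamma/(\eta\kappa)$. The conditional expected number of steps with $Y_t>\eta$ is therefore at most $B_0=5A\Gamma/(\eta^2\kappa)$.

Apply Markov's inequality after each group of $\lceil2B_0\rceil$ such steps. The probability that there are more than $j\lceil2B_0\rceil$ of them is at most $2^{-j}$. Taking $j=\lceil\log_2(2/\delta)\rceil$ completes the proof. □

### Match-Rmax With Different Modeling Assumptions

Let $L=\ln\big(2nA/(\epsilon\delta(1-\gamma)^2)\big)$. Theorems 1 and 2 give our main upper bound.

**Corollary 1.** *In any factored-state MDP with in-degree $k$ and sharing $D$, with probability at least $1-\delta$, the number of $\epsilon$-mistakes of Match-Rmax is*
$$O\Big(\frac{A\,D\,n^k\,L^4}{\epsilon^2(1-\gamma)^3}\Big).$$

**Corollary 2.** *If the transition probabilities are decision trees of depth at most $k$, there is a reliable learner for which the same bound holds with $D$ replaced by $n$.*

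**Proof.** Fit each factor by a maximum-likelihood tree of depth $k$. The error bound of Lemma 1 holds by the same proof, with $K=n^{2^k}(B^2+1)^{2^{k+1}}$.

A function computed by such a tree is a polynomial of degree at most $k$. This applies in particular to the square roots of its probabilities. Hence
$$w(x)=\min\{1,\beta n\,\phi(x)^\top G^{-1}\phi(x)\}$$
satisfies Condition 1.

Keep the rules for storing and refitting. Between refits $G_t\preceq2G$. The determinant argument in Lemma 3, applied to all $N_0+N$ features, gives Conditions 2 and 3 with $\Gamma=4\beta n(N_0+N)\ln(1+B)$. As before, $B\ge 2$ is the least integer with $\tau B>\Gamma$. □

## A Matching Lower Bound

**Theorem 3.** *Fix $k\ge1$ and let $n$ be sufficiently large. Suppose that*
$$A\ge9,\qquad 2\le D\le\sqrt n,\qquad 0<\epsilon(1-\gamma)\le\frac1{48000},\qquad \frac1{1-\gamma}\ge(k+D)(2\lceil\log_2n\rceil+1).$$
*For every algorithm, randomized or not, there is a factored-state MDP with known rewards, in-degree at most $k$ and out-degree at most $D$ in which, with probability at least $0.6$, the number of $\epsilon$-mistakes is*
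$$\Omega\Big(\frac{A\,D\,n^k}{\epsilon^2(1-\gamma)^3}\Big).$$

**The domain.** One hidden combination of a test and $k$ factors slightly increases the firing rates of $D-1$ hidden outputs. The agent profits by using that combination while pointing at those outputs.

Put
$$d=D-1,\qquad p=\frac{\kappa}{100d},\qquad \alpha=12000\,\kappa\epsilon\le\frac14.$$
Let $q$ and $q'$ be the largest odd integers not exceeding $n/(4d)$ and $n/(4k)$, respectively. For large $n$ we have $q\ge n/(8d)$, and so $d/q\le8$.

The state contains:

- $k$ *selector* registers, each a one-hot vector of length $q'$;
- $d$ *pointer* registers, each a one-hot vector of length $q$;
- two $d\times q$ arrays of bits, $X$ and $Z$.

Constant factors pad the total to $n$. Pointer $j$ marks one position in row $j$ of both arrays. A state is *idle* if all marked bits are 0, and *busy* otherwise. Initially both arrays are zero.

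There are four kinds of action.

- **Move** (six actions). For either kind of register, the agent may add one to the position in the first register, double that position, or rotate the registers cyclically. Arithmetic is modulo the odd register length, so each operation permutes factors. A move clears both arrays and pays a constant $v$, defined below.
- **Test** ($A-8$ actions). This clears $Z$, redraws every bit of $X$ independently with mean $p$, and pays 0.
- **Bank.** This copies $X$ into $Z$, clears $X$, and pays 0.
- **Hold.** This pays 1 if some marked bit of $Z$ is 1, and pays 0 otherwise. It clears $X$, and each 1 in $Z$ survives independently with probability $\gamma$.

Only moves change the registers. Call this MDP $M_0$.

An *arm* is a test action together with a setting of the selectors. There are $K_0=(A-8)(q')^k=\Omega(An^k)$ arms. Given an arm $c$ and a set $J$ containing one position from each row, define $M_{c,J}$ by one change to $M_0$. When $c$ is played, the bits of $X$ in $J$ have mean $p(1+\alpha)$.

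Under the test action of $c$, these bits have $k$ parents. Each of those parents has $d+1=D$ children, counting its own copy. Thus the degree bounds hold.

Any setting of all the registers can be reached in at most $1/\kappa$ moves. Indeed, $\lceil\log_2n\rceil$ rounds of doubling and optionally adding one take a register to any position, and one rotation brings up the next register. Our assumptions also give $\gamma\ge1/2$, and hence $\gamma^{1/\kappa}\ge1/4$.

**Proof of Theorem 3.** There are five steps.

*Step 1: values in $M_0$.* Without moves, the numbers $(x,z)$ of marked ones in $X$ and $Z$ form an MDP that does not depend on the registers. Let $W(x,z)$ be its normalized optimal value, and define $v=W(0,0)>0$.

At $(0,0)$, banking or holding has value $\gamma v<v$. Testing is therefore optimal there, and
$$v=\gamma\,E\,W(\mathrm{Bin}(d,p),0)\le\gamma(v+dp).$$
This gives $v\le1/100$. Banking and then holding shows that $W(1,0)\ge\gamma/(1+\gamma)\ge1/3$. Also, $W(x,0)$ is nondecreasing in $x$, because extra ones can be ignored.

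A test has value $v$ in every state, and a move has value $\kappa v+\gamma v=v$. Thus $V_0(s)=W(x,z)$ is the optimal value function of $M_0$ with moves included.

*Step 2: most steps are idle.* In any of these MDPs, a step creates at most $2dp$ marked ones in expectation. Each spends one step in $X$ and at most $1/\kappa$ expected steps in $Z$. Under any policy, each step therefore accounts for at most
$$2dp(1+1/\kappa)\le0.03$$
later busy steps in expectation.

*Step 3: avoiding mistakes requires the hidden arm.* Work in $M_{c,J}$, and define
$$\Delta(s,a)=\kappa R(s,a)+\gamma E[V_0(s')\mid s,a]-V_0(s).$$
By telescoping, the value of any policy equals $V_0(s)+E\sum_j\gamma^j\Delta(s_j,a_j)$.

When $c$ is not played, $\Delta\le0$. When it is played, the transition law differs from that of $M_0$ by at most $dp\alpha$ in total variation, so $\Delta\le dp\alpha$. Let $U_t$ be the conditional expected discounted number of plays of $c$ from step $t$ on. At an idle state,
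$$V^{\mathcal A_t}(s_t)\le v+\kappa\alpha U_t/100.\tag{8}$$

Next we bound the optimal value from below. If the pointers mark $J$ and the state is idle, a monotone coupling shows that playing $c$ has
$$\Delta\ge\gamma\big[(1-p)^d-(1-p-p\alpha)^d\big]\Big(\frac13-\frac1{100}\Big)\ge\frac{\kappa\alpha}{1250}.$$
Here we used that the bracket is at least $dp\alpha/2$.

From an idle state, consider the following policy. First it moves the selectors to the setting of $c$ and the pointers to $J$; these moves have $\Delta=0$. After that it plays $c$ in idle states. In busy states it takes an action that is optimal for $W$, using $c$ as its test.

Every step of this policy has $\Delta\ge0$. By Step 2, its expected discounted number of idle steps, counted from the end of the moves, is at least $0.97/\kappa$. Hence every idle state $s$ with one-hot registers satisfies
$$V^*(s)\ge v+\frac14\cdot\frac{0.97}{\kappa}\cdot\frac{\kappa\alpha}{1250}\ge v+\frac{\alpha}{6000}.$$

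The normalized tolerance is $\kappa\epsilon=\alpha/12000$. Comparing with (8), an idle step that is not a mistake must have
$$U_t\ge\frac1{120\kappa}.\tag{9}$$

*Step 4: the hidden arm is seldom played.* Put
$$m=\Big\lfloor\frac{d}{5\kappa\alpha^2}\Big\rfloor\ge\frac1\kappa,\qquad t_0=\Big\lfloor\frac{mK_0}{10}\Big\rfloor.$$
In $M_0$, some arm $c$ is played at most $m/10$ times in expectation during the first $t_0$ steps. Let $\mathcal E$ be the event that it is played at most $m$ times in those steps. Then $\mathcal E$ has probability at least $0.9$ in $M_0$.

Draw the successive outcomes of each arm in advance. The event $\mathcal E$ is determined by the first $m$ outcomes of $c$ and by independent randomness whose law is the same in $M_0$ and in every $M_{c,J}$.

Choose $J$ uniformly, and let $J'$ be an independent copy. Then $|J\cap J'|$ has law $\mathrm{Bin}(d,1/q)$. The chi-square divergence of the mixture law of those $m$ outcomes from their law in $M_0$ satisfies
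$$1+\chi^2=E\Big(1+\frac{p\alpha^2}{1-p}\Big)^{m|J\cap J'|}\le\exp\Big(\frac dq\big(e^{2mp\alpha^2}-1\big)\Big)\le\exp\big(8(e^{1/250}-1)\big)<1.04.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}\le0.1$. So there is a $J$ for which $\mathcal E$ has probability at least $0.8$ in $M_{c,J}$. Fix this MDP.

*Step 5: counting mistakes.* Call a step *good* if it is idle, is not a mistake, and is preceded by at most $m$ plays of $c$. Whether step $t$ is good is determined by $\mathcal F_t$.

Let $H=\lceil6/\kappa\rceil$. Since $\gamma^H/\kappa\le1/(240\kappa)$, inequality (9) shows that the $H$ steps beginning with a good step contain at least $1/(240\kappa)$ plays of $c$ in conditional expectation.

All these windows together contain at most $m+H$ plays, and each play lies in at most $H$ windows. The expected number of good steps is therefore at most
$$240\kappa H(m+H)\le13440\,m.$$
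For large $n$ this is at most $t_0/50$. By Markov's inequality, with probability at least $0.9$ there are at most $0.2\,t_0$ good steps.

By Step 2 and Markov's inequality, with probability at least $0.9$ there are at most $0.3\,t_0$ busy steps among the first $t_0$.

These two events and $\mathcal E$ hold together with probability at least $0.6$. When they do, the number of mistakes is at least
$$\frac{t_0}{2}=\Omega\Big(\frac{dK_0}{\kappa\alpha^2}\Big)=\Omega\Big(\frac{ADn^k}{\epsilon^2(1-\gamma)^3}\Big).\qquad\square$$

## Conclusion

For fixed in-degree $k$, and in the parameter range of Theorem 3, learning to act in a DBN of unknown structure takes $\tilde\Theta\big(ADn^k/(\epsilon^2(1-\gamma)^3)\big)$ mistakes. The earlier per-factor bounds carry several more powers of $n$ than the problem requires. A bounded-degree network can be learned at a cost proportional to the number of candidate parent sets of a single factor.

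We have not determined the rate for $D>\sqrt n$. For unrestricted networks and for decision trees, at horizons long enough for Theorem 3, the exponent of $n$ lies between $k+\frac12$ and $k+1$. Our lower bound also does not cover horizons shorter than order $D\log n$.
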